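\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
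\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\tj}[6]{\begin{pmatrix}#1&#2&#3\\#4&#5&#6\end{pmatrix}}

\title{The sample complexity of stable phaseless recovery\\ in spherical near-field measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spherical near-field measurement, an antenna with bandwidth $B$ and $N=2B(B+2)$ mode coefficients is observed through a Wigner-D expansion in which one order is limited by the azimuthal order $\nu$ of the probe. We determine how many magnitude-only samples are needed to recover every coefficient vector stably, up to a global phase. The orientations and the probe coefficients of order at most $\nu$ are arbitrary, but fixed in advance. For $1\le\nu\le B$ and $\kappa\ge B^{C_0}$, with $C_0$ an absolute constant, the least number of samples that gives condition number at most $\kappa$ is
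\[
B^2+\frac{B^3}{\nu+\log\kappa}
\]
up to absolute constant factors. For probes of order one, uniqueness therefore takes $\Theta(N)$ samples, while a polynomial condition number takes $\Theta(N^{3/2}/\log N)$. A bounded number of such probes or measurement spheres is exponentially ill-conditioned, whatever the probes are and however densely they are sampled.
\end{abstract}

\section{Introduction}

When a probe is moved around an antenna, the received signal is a function on the rotation group $\SO$. By the transmission formula \cite{hansen}, its Wigner-D coefficients are built from the unknown mode coefficients of the antenna and the known response coefficients of the probe. The probe responds only to azimuthal orders $\abs n\le\nu$, and $\nu=1$ is the usual case. If amplitude and phase are both recorded, the $N$ unknowns are obtained from $O(N)$ samples. Bangun, Behboodi and Mathar \cite{bbm16,bbm20} studied how sparsity reduces the number of samples of a Wigner-D expansion, with this application in view.

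At high frequencies a reliable phase reference is hard to maintain, and one would like to work with amplitudes alone. The missing information is commonly sought in a second measurement sphere \cite{schmidt}, a second probe \cite{pierri}, partially coherent channels \cite{kornprobst} or several frequencies \cite{knapp}. Phaseless recovery is considered for spherical harmonics in \cite{bbm19}, and its formulation with Wigner-D functions is reviewed in \cite{elbir}. The basic design question is the same as in \cite{bbm16}: how many samples are needed for recovery in the presence of noise?

For unstructured measurements the answer is of order $N$. A generic set of $4N-4$ vectors gives uniqueness \cite{conca}, and $O(N)$ Gaussian vectors give stable recovery by a convex program \cite{candesli}. These theorems do not apply to vectors that must be rotations of a low-order probe. Structured measurements can be much less stable. Exponentially growing stability constants are known for bandlimited functions \cite{cahill} and for the Gabor transform \cite{alaifari}, and polynomial lower bounds are known for locally supported measurements \cite{iwen}; see the survey \cite{gkr}. In those examples the measurements are localized, and two well separated pieces of a signal have an almost invisible relative phase. A probe of low azimuthal order need not be localized, since its dependence on the degree is unrestricted. It is therefore conceivable that well designed probes restore stability with $O(N)$ samples. We are not aware of an earlier result that decides this.

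In this work we determine the trade-off between the number of samples, the probe order and the condition number. We consider a single frequency, measurements fixed in advance, and stability for all coefficient vectors of bandwidth $B$. Once the target condition number $\kappa$ exceeds a fixed power of $B$, the necessary and sufficient number of samples is
\begin{equation}\label{eq:main}
m\asymp B^2+\frac{B^3}{\nu+\log\kappa}.
\end{equation}
No logarithmic factor is lost in either direction. The lower bound allows a different probe for every sample, so it covers any choice of radii and any sampling pattern. The upper bound treats the probe coefficients with $\abs n\le\nu$ as freely designable. For $\nu=1$ it is attained on an equiangular grid, with a number of probes that is also of optimal order.

The lower bound comes from two fans of rays that meet only in two antipodal caps of radius about $R/B$. Each fan carries about $BR$ degrees of freedom, whereas a typical pair of caps contains only about $mR^2/B^2$ samples. If $m\ll B^3/R$, one fan can be hidden from all samples in the caps, and the relative phase of the fans is lost. The upper bound rests on the converse fact that products of components of different degrees, taken at a common point, determine the field linearly. With few probes we obtain these products by continuing the phase analytically over a cap and then separating the degrees inside the cap.

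Section \ref{sec:back} introduces the model and the known results that we use. Section \ref{sec:main} states the theorems, and Section \ref{sec:ex} applies them to common measurement setups. Section \ref{sec:concl} discusses their scope. The proofs of the main results are in the appendix.

\subsection{Notation}
Bold letters denote vectors and matrices. We write $\norm\cdot$ for the Euclidean and the operator norm, and $\norm\cdot_F$ for the Frobenius norm. The modulus $\abs{\mathbf y}$ of a vector is taken entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $B\ge2$ and $1\le\nu\le B$ are integers, so constant factors can be absorbed into $B^C$.

\section{Definitions and Background}\label{sec:back}

\subsection{Wigner-D Functions and the Transmission Formula}
Write $g\in\SO$ as $g=\rho_z(\phi)\rho_y(\theta)\rho_z(\chi)$, where $\rho_y,\rho_z$ are rotations about the coordinate axes. If $\theta\in[0,\pi]$ and $o$ is the north pole, then $go\in\mathbb S^2$ has polar angle $\theta$ and azimuth $\phi$. The Wigner-D functions
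\[
\mathrm D_l^{k,n}(g)=e^{-\ii k\phi}\,\mathrm d_l^{k,n}(\cos\theta)\,e^{-\ii n\chi},\qquad -l\le k,n\le l,
\]
are the entries of the irreducible unitary representation $\bU_l(g)$ on $\C^{2l+1}$. We omit the factor $\sqrt{(2l+1)/8\pi^2}$ of \cite{bbm16}, since it can be absorbed into the probe.

We use the following standard description \cite{varsh}. For $\bz\in\C^2$ let $\bc_l(\bz)$ have the entries $\binom{2l}{l+k}^{1/2}z_1^{l+k}z_2^{l-k}$. Then $\bU_l(g)\bc_l(\bz)=\bc_l(\hat g\bz)$, where
\begin{equation}\label{eq:su2}
\hat g=\begin{pmatrix}e^{-\ii\phi/2}&0\\0&e^{\ii\phi/2}\end{pmatrix}
\begin{pmatrix}\cos\frac\theta2&-\sin\frac\theta2\\ \sin\frac\theta2&\cos\frac\theta2\end{pmatrix}
\begin{pmatrix}e^{-\ii\chi/2}&0\\0&e^{\ii\chi/2}\end{pmatrix}.
\end{equation}

An antenna with mode coefficients $T_{hlk}$ produces in a probe with response coefficients $p_{hln}$ the signal \cite{hansen}
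\begin{equation}\label{eq:trans}
y(g)=\sum_{h=1}^2\sum_{l=1}^B\sum_{k,n=-l}^{l}T_{hlk}\,\mathrm D_l^{k,n}(g)\,p_{hln}.
\end{equation}
The index $h$ distinguishes TE and TM modes, and there are $N=2B(B+2)$ unknowns. Let $\bU(g)$ be the block diagonal matrix on $\C^N$ with the block $\bU_l(g)$ for each pair $(h,l)$. With $\bx=(\overline{T_{hlk}})$ we have $\abs{y(g)}=\abs{\bp^*\bU(g)^*\bx}$, and we take $\bx$ as the unknown.

Let $\be_{hln}$ be the standard basis of $\C^N$, and let $\bP_\nu$ be the projection onto the coordinates with $\abs n\le\nu$. We have $\bU(\rho_y(\theta))=e^{\theta\bJ}$, which is a trigonometric polynomial of degree $B$ in $\theta$. The blocks of $\bJ$ are tridiagonal, $\norm\bJ\le B$, and
\begin{equation}\label{eq:J}
\bJ\be_{hl0}=\tfrac12\sqrt{l(l+1)}\,(\be_{h,l,-1}-\be_{h,l,1}).
\end{equation}

\subsection{Phaseless Measurement Schemes}

\begin{definition}
A \emph{probe of order $\nu$} is a vector $\bp\in\C^N$ with $\bP_\nu\bp=\bp$. A \emph{scheme of order $\nu$ with $m$ samples} is a list $(\bp_i,g_i)_{i=1}^m$ of such probes and of rotations. Its matrix $\bA\in\C^{m\times N}$ is given by $(\bA\bx)_i=\bp_i^*\bU(g_i)^*\bx$. Its \emph{condition number} is
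\[
\kappa(\bA)=\norm\bA\ \sup_{\dist(\bx,\tx)>0}\frac{\dist(\bx,\tx)}{\norm[\big]{\abs{\bA\bx}-\abs{\bA\tx}}},
\qquad \dist(\bx,\tx)=\min_{\abs\tau=1}\norm{\bx-\tau\tx}.
\]
We set $\kappa(\bA)=\infty$ if $\abs{\bA\bx}$ does not determine every $\bx$ up to a global phase.
\end{definition}

Thus $\kappa(\bA)\ge1$ is the ratio of the upper and lower Lipschitz constants of $\bx\mapsto\abs{\bA\bx}$. Preconditioning weights can be absorbed into the $\bp_i$. A change of the measurement radius changes the response coefficients but not the order, so it counts as a change of probe.

It suffices to test stability on orthogonal pairs. This reduction is from \cite{alharbi,fopt}, and we include the short proof. Call $(\bx,\tx)$ a \emph{test pair} if $\bx\perp\tx$ and $\norm\tx\le\norm\bx=1$. For a test pair, $\bX=\bx\bx^*-\tx\tx^*$ satisfies $\norm\bX_F\ge\norm\bX=1$.

\begin{lemma}\label{lem:orth}
Suppose that all $\norm{\bp_i}\le1$ and that $\max_i\abs[\big]{\abs{(\bA\bx)_i}^2-\abs{(\bA\tx)_i}^2}\ge\delta_0>0$ for every test pair. Then $\kappa(\bA)\le\sqrt{8m}/\delta_0$.
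\end{lemma}
\begin{proof}
Test pairs satisfy $\norm{\abs{\bA\bx}-\abs{\bA\tx}}\ge\delta_0/2$. For an arbitrary pair at positive distance, adjust the phase so that $\bx^*\tx\ge0$, and put $\mathbf s=(\bx+\tx)/2$ and $\mathbf d=(\bx-\tx)/2$. Then $\mathbf s^*\mathbf d$ is real and $t=\norm{\mathbf d}/\norm{\mathbf s}\le1$. The vectors $t\mathbf s\pm\mathbf d$ are orthogonal, and the longer one has norm at least $\sqrt2\norm{\mathbf d}=\dist(\bx,\tx)/\sqrt2$. For complex $a,b$, not both zero,
\[
\abs[\big]{\abs{ta+b}-\abs{ta-b}}=\frac{4\abs{\operatorname{Re}a\bar b}}{\abs{a+b/t}+\abs{a-b/t}}
\]
is nondecreasing in $t>0$, because the denominator is an even convex function of $1/t$. Hence $\norm{\abs{\bA\bx}-\abs{\bA\tx}}\ge\delta_0\dist(\bx,\tx)/\sqrt8$. Finally, $\norm\bA\le\sqrt m$.
\end{proof}

At a single orientation we use the theorem of Cand\`es and Li. The form below is obtained by dividing their Gaussian vectors by the largest of their norms, which is $O(\sqrt d)$ with high probability.

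\begin{theorem}[PhaseLift \cite{candesli}]\label{thm:CL}
For every $d$ there are at most $Cd$ vectors $\bb_r\in\C^d$ of norm at most one with the following property. If $\bw\in\C^d$ and $\abs[\big]{I_r-\abs{\bb_r^*\bw}^2}\le\epsilon$ for all $r$, then a minimizer $\mathbf M$ of $\sum_r\abs{\bb_r^*\mathbf M\bb_r-I_r}$ over $\mathbf M\succeq0$ satisfies $\norm{\mathbf M-\bw\bw^*}_F\le Cd\epsilon$. In particular, for all $\bw,\tw\in\C^d$,
\begin{equation}\label{eq:CL}
\norm{\bw\bw^*-\tw\tw^*}_F\le Cd\max_r\abs[\big]{\abs{\bb_r^*\bw}^2-\abs{\bb_r^*\tw}^2}.
\end{equation}
\end{theorem}

\subsection{Trigonometric Polynomials}
Let $F$ be a scalar, vector or matrix valued trigonometric polynomial of degree at most $r$, with supremum $\norm F_\infty$ on the real line. We use the Bernstein inequalities $\norm{\dot F}_\infty\le r\norm F_\infty$ and $\norm{F(z)}\le e^{r\abs{\operatorname{Im}z}}\norm F_\infty$. For scalar $F$, Tur\'an's lemma (see \cite{nazarov}) gives
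\begin{equation}\label{eq:turan}
\norm F_\infty\le e^{Cr}\max_{-1/100\le t\le1/100}\abs{F(t)}.
\end{equation}
We also need the following consequence of Cartan's minimum modulus theorem \cite[Lecture 11]{levin}.

\begin{lemma}\label{lem:cartan}
There is an absolute constant $C_*$ with the following property. If $f$ is entire, $f(0)\ne0$ and $\abs f\le M$ on $\abs z\le12R$, then there is $r\in[R,2R]$ such that $\abs f\ge M(\abs{f(0)}/M)^{C_*}$ on $\abs z=r$.
\end{lemma}

The \emph{equiangular grid} $\mathcal G_B$ consists of the $5(4B+1)^2$ triples in $[0,2\pi)^3$ with $\theta,\phi\in\frac{2\pi}{4B+1}\mathbb Z$ and $\chi\in\frac{2\pi}5\mathbb Z$, viewed as rotations. Let $F$ be a scalar or matrix valued trigonometric polynomial of degrees at most $2B,2B,2$ in $\theta,\phi,\chi$. The discrete Parseval identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:grid}
\sup\norm F_F\le CB\max_{\mathcal G_B}\norm F_F.
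\end{equation}
This applies to $F(g)=\bP_1\bU(g)^*\bX\bU(g)\bP_1$ and to linear functions of it, for any matrix $\bX$.

\section{Main Results}\label{sec:main}

We begin with the obstruction. It produces two orthogonal fields with almost the same amplitudes.

\begin{proposition}[Indistinguishable fields]\label{prop:pair}
There are absolute constants $c_1,c_2,C_1>0$ with the following property. Let $R$ be an integer with
\begin{equation}\label{eq:R}
C_1(\nu+\log B)\le R\le c_1B.
\end{equation}
Consider a scheme of order $\nu$ with $m$ samples whose probes span a space of dimension $K$. If $m\le c_2B^3/R$ or $K\le c_2B/(\nu R)$, then there are orthonormal $\bx,\tx\in\C^N$ such that
\begin{equation}\label{eq:pair}
\abs[\big]{\abs{\bp^*\bU(g)^*\bx}-\abs{\bp^*\bU(g)^*\tx}}\le\sqrt2\,e^{-c_1R}\norm\bp
\end{equation}
for every sample $(\bp,g)$. In the second case, \eqref{eq:pair} holds for all $g\in\SO$ and all $\bp$ in the span of the probes. After a common rotation, $\bx$ and $\tx$ have at most $5BR$ nonzero coefficients.
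\end{proposition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that a scheme of order $\nu$ has $m$ samples, probes spanning a space of dimension $K$, and condition number $\kappa<\infty$. Then
\[
m\ge c\Big(B^2+\frac{B^3}{\nu+\log(B\kappa)}\Big),\qquad
K\ge\frac{cB}{\nu\,(\nu+\log(B\kappa))},\qquad
\kappa\ge\frac{c\sqrt B}{\nu+\log B}.
\]
\end{theorem}

The constructions start from a linear statement. Suppose that at each orientation we know the coordinates of $\bU(g)^*\bx$ with $\abs n\le1$, up to a phase that depends on $g$. The next proposition shows that this determines $\bx\bx^*$ with only a polynomial loss.

\begin{proposition}[Linear inversion]\label{prop:lift}
For every $\bX\in\C^{N\times N}$,
\[
\max_{g\in\SO}\norm{\bP_1\bU(g)^*\bX\bU(g)\bP_1}_F\ge cB^{-3}\norm\bX_F.
\]
\end{proposition}

Measuring all of these coordinates takes a number of probes of order $B$. To use fewer, we add up the degrees in each residue class modulo $q$. The following theorem bounds the cost of separating them again.

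\begin{theorem}[Few probes on the equiangular grid]\label{thm:grid}
For every integer $1\le q\le B$ there are at most $Cq$ probes of order one such that sampling each of them on $\mathcal G_B$ gives a scheme with
\[
m\le CqB^2,\qquad \kappa(\bA)\le B^{C_2}e^{C_2B/q}.
\]
The constant $C_2$ is absolute.
\end{theorem}

Probes of higher order allow a coarser set of orientations. In the next theorem the recovery is also carried out by convex programming.

\begin{theorem}[Convex recovery]\label{thm:convex}
There is an absolute constant $C_3$ with the following property. If $\nu=1$ or $\nu\ge C_3\log B$, there is a scheme of order $\nu$ with all $\norm{\bp_i}\le1$ and
\[
m\le CB^3/\nu,\qquad\kappa(\bA)\le B^{C_3}.
\]
For every $\bx$, given the intensities $\abs{(\bA\bx)_i}^2$ with errors at most $\epsilon$, one semidefinite program per orientation followed by one linear least squares problem returns $\bX^\#$ with $\norm{\bX^\#-\bx\bx^*}_F\le B^{C_3}\epsilon$.
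\end{theorem}

Together, the three theorems determine the sample complexity.

\begin{theorem}[Sample complexity]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $B\ge2$, $1\le\nu\le B$ and $B^{C_0}\le\kappa<\infty$. The least number $m^*$ of samples in a scheme of order $\nu$ with condition number at most $\kappa$ satisfies
\[
m^*\asymp B^2+\frac{B^3}{\nu+\log\kappa}.
\]
\end{theorem}

For order one, the last bound of Theorem \ref{thm:lower} shows that a power of $B$ in the condition number cannot be avoided. This gives the whole trade-off.

\begin{corollary}[Probes of order one]\label{cor:one}
Let $\kappa_{\rm s}(m)$ be the infimum of $\kappa(\bA)$ over schemes of order one with at most $m$ samples. Let $\kappa_{\rm p}(K)$ be the infimum over those with at most $K$ distinct probes and any number of samples. For $B\ge C$, $m\ge CB^2$ and $K\ge C$,
\[
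\log\kappa_{\rm s}(m)\asymp\log B+\frac{B^3}{m},\qquad
\log\kappa_{\rm p}(K)\asymp\log B+\frac BK.
\]
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Several Spheres or Several Probes}
Suppose that amplitudes are recorded with $K$ combinations of probe and radius, all of order $\nu$, where $K$ and $\nu$ are fixed. The two-sphere and two-probe methods have $K=2$. For large $B$, Proposition \ref{prop:pair} applies with $R=\lfloor cB/(K\nu)\rfloor$. It gives two orthonormal coefficient vectors whose amplitude patterns differ by at most $\sqrt2e^{-cB/(K\nu)}\norm\bp$ at every orientation. Refining the grid therefore cannot make the problem polynomially conditioned. Neither can interference between the $K$ channels at a common orientation, because \eqref{eq:pair} holds on their span.

\subsection{Oversampling and Sparsity}
By Theorem \ref{thm:grid} with $q=1$, a bounded number of suitable probes of order one and $O(N)$ samples determine every field up to a global phase. By Corollary \ref{cor:one}, the best condition number at a sufficiently large fixed oversampling ratio $m/N$ is $\exp(\Theta(\sqrt N))$. Lowering it to $B^{C_0}$ takes $\Theta(N^{3/2}/\log N)$ samples. Up to the logarithm, this is the number of all Wigner-D functions of degree at most $B$. By Theorem \ref{thm:main}, a polynomial condition number with $O(N)$ samples is possible exactly when $\nu$ is proportional to $B$.

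Sparsity in an unknown frame does not remove the obstruction. For $\nu=1$ and $R\asymp\log B$, the two fields of Proposition \ref{prop:pair} have only $O(\sqrt N\log N)$ nonzero coefficients after a rotation. Polynomial stability on this smaller class thus requires the same order of samples.

\section{Conclusion and Discussion}\label{sec:concl}
The number of samples needed for stable phaseless recovery from \eqref{eq:trans} is given by \eqref{eq:main} whenever $\kappa\ge B^{C_0}$. The probe order and the logarithm of the tolerated condition number enter only through their sum. For low-order probes, counting unknowns predicts the cost of uniqueness, but it underestimates the cost of polynomial stability by a factor of order $\sqrt N/\log N$.

These are worst-case statements for measurements fixed in advance. They do not exclude better behaviour for typical antennas, for sparsity in a known frame, or for adaptive sampling. The lower bounds hold for all probes of the given order. The constructions use prescribed response coefficients, including those with $n=0$, and we do not address their realization in hardware. We have not optimized $C_0$, and we do not give an efficient decoder for the schemes of Theorem \ref{thm:grid}.

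\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:pair}}\label{app:pair}

We first construct the fans. They are superpositions of beams along meridians, as in the classical Laplace integral for spherical harmonics.

\begin{lemma}\label{lem:fan}
There are absolute constants $c_1\le1/8$ and $C_1\ge1$ with the following property. Assume \eqref{eq:R} and $B/2\le l\le B$. Then there is a subspace $E_l\subset\C^{2l+1}$ of dimension at least $c_1R$, supported on $\abs k\le2R$, such that
\begin{equation}\label{eq:fan}
\norm{\bP_\nu\bU_l(g)^*\bv}\le e^{-c_1R}\norm\bv
\end{equation}
for all $\bv\in E_l$ and all $g$ with $\sin\theta\ge2R/B$ and $\abs{\cos\phi}\ge1/\sqrt2$.
\end{lemma}

\begin{proof}
Let $r=\lfloor\gamma R\rfloor$, where $\gamma\in(0,1)$ is a small absolute constant. For a trigonometric polynomial $\omega$ of degree at most $r$, put
\[
\psi(t)=\cos^{2R}(t/2)\,\omega(t),\qquad
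\bz(t)=\tfrac1{\sqrt2}(e^{\ii t/2},e^{-\ii t/2}),\qquad
\bv=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(t)\,\bc_l(\bz(t))\,dt.
\]
Let $E_l$ be the space of these vectors $\bv$.

\emph{The norm of $\bv$.} We have $v_k=2^{-l}\binom{2l}{l+k}^{1/2}\hat\psi(-k)$, and $\psi$ has degree at most $2R\le l/2$. For $\abs k\le2R$,
\[
4^{-l}\binom{2l}{l+k}\ge\frac{(1-\abs k/l)^{\abs k}}{2l+1}\ge\frac{e^{-16R^2/B}}{3B}.
\]
Also $\sum_k\abs{\hat\psi(k)}^2\ge\norm\psi_\infty^2/(3B)$, and $\cos^{2R}(t/2)\ge e^{-R/1000}$ for $\abs t\le1/100$. With \eqref{eq:turan} this gives
\begin{equation}\label{eq:vlow}
\norm\bv\ge(3B)^{-1}\exp\big(-8R^2/B-R/1000-Cr\big)\norm\omega_\infty.
\end{equation}
In particular, $\dim E_l=2r+1\ge\gamma R$.

\emph{The integrand.} Let $t$ be complex, with $\eta=\operatorname{Im}t\in[-1/8,1/8]$, and let $\boldsymbol\zeta=\hat g^{-1}\bz(t)$. By \eqref{eq:su2}, $\norm{\boldsymbol\zeta}^2=\cosh\eta\le2$ and
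\[
Q(t):=2\zeta_1\zeta_2=\cos\theta-\ii\sin\theta\sin(t+\phi).
\]
The $n$th entry of $\bU_l(g)^*\bc_l(\bz(t))=\bc_l(\boldsymbol\zeta)$ is an entire function of $t$. For $\abs n\le\nu$, and wherever $\abs Q\le1$, its modulus is at most
\[
2^l\,\abs{Q/2}^{l-\abs n}\,2^{\abs n}\le4^\nu\abs Q^{l-\nu}.
\]
With $s=\operatorname{Re}t+\phi$ we have
\[
\abs Q^2=1-\sin^2\theta\,(\cos^2s-\sinh^2\eta)+2\sin\theta\cos\theta\cos s\,\sinh\eta.
\]
Thus $\abs Q\le1$ for real $t$. For $\abs{\operatorname{Re}t}\le\pi/12$, the assumption on $\phi$ shows that $\cos s$ has constant sign and $\abs{\cos s}\ge1/2$. Choose the sign of $\eta$ so that $\eta\cos\theta\cos s\le0$. Since $\cos^2s-\sinh^2\eta\ge1/8\ge\abs\eta$, we get
\begin{equation}\label{eq:Q}
\abs Q^2\le1-\abs\eta\sin\theta\,(\sin\theta+\abs{\cos\theta})\le1-\abs\eta\sin\theta.
\end{equation}

\emph{Moving the contour.} Replace the segment $[-\pi/12,\pi/12]$ by the other three sides of the rectangle of height $1/8$ on the chosen side of the real axis. Note that
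\[
\abs{\cos(t/2)}^2=\tfrac12(\cos\operatorname{Re}t+\cosh\eta).
\]
On the remaining real segments and on the vertical sides, this is at most $e^{-1/100}$, and $\abs Q\le1$. On the new horizontal side it is at most $e^{1/100}$. There, \eqref{eq:Q} and $l-\nu\ge B/4$ give $\abs Q^{l-\nu}\le e^{-R/32}$. On the whole contour $\abs\omega\le e^{r/8}\norm\omega_\infty$. Hence
\[
\abs{(\bU_l(g)^*\bv)_n}\le2\cdot4^\nu e^{r/8-R/100}\norm\omega_\infty\qquad(\abs n\le\nu).
\]
Comparing with \eqref{eq:vlow}, we obtain
\[
\norm{\bP_\nu\bU_l(g)^*\bv}\le CB^24^\nu\exp\Big(C\gamma R+8c_1R-\frac{9R}{1000}\Big)\norm\bv.
\]
Choose $\gamma$ and then $c_1\le\gamma$ so that $C\gamma$ and $8c_1$ are at most $1/1000$. Choose $C_1$ so that $CB^24^\nu\le e^{R/1000}$. This proves \eqref{eq:fan}.
\end{proof}

Let $E$ be the direct sum of the spaces $E_l$ with $B/2\le l<B$, placed in the blocks with $h=1$. Then $\dim E\ge c_1RB/3$, and \eqref{eq:fan} holds on $E$ with $\bU$ in place of $\bU_l$. Fix a unit vector $\tv\in\bU_B(\rho_z(\pi/2))E_B$, placed in the block $(1,B)$. It is orthogonal to $E$, and it satisfies \eqref{eq:fan} when $\sin\theta\ge2R/B$ and $\abs{\sin\phi}\ge1/\sqrt2$.

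For a unit vector $\bv\in E$ we form the sum and the difference, as in the complement property arguments of \cite{bcmn,cahill}:
\[
\bx=(\bv+\tv)/\sqrt2,\qquad\tx=(\bv-\tv)/\sqrt2.
\]
These vectors are orthonormal and have at most $5BR$ nonzero entries. For every $\ba\in\C^N$,
\begin{equation}\label{eq:min}
\abs[\big]{\abs{\ba^*\bx}-\abs{\ba^*\tx}}\le\sqrt2\min(\abs{\ba^*\bv},\abs{\ba^*\tv}).
\end{equation}
Write rotations with $\theta\in[0,\pi]$, and call $g$ \emph{polar} if $\sin\theta<2R/B$. If $g$ is not polar, then $\bv$ or $\tv$ satisfies \eqref{eq:fan}, so \eqref{eq:pair} holds for every probe of order $\nu$. It remains to choose $\bv$ so that it is not seen from polar orientations.

\emph{Few samples.} Replacing every $g_i$ by $g_0g_i$ only rotates the unknown. For a uniformly random $g_0$, each sample is polar with probability
\begin{equation}\label{eq:cap}
1-\sqrt{1-4R^2/B^2}\le4R^2/B^2.
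\end{equation}
We may therefore assume that at most $4mR^2/B^2\le4c_2RB$ samples are polar. For small $c_2$ this is less than $\dim E$. Choose a unit vector $\bv\in E$ with $(\bA\bv)_i=0$ for all polar samples. Then \eqref{eq:pair} follows from \eqref{eq:min}.

\emph{Few probes.} For $\bv\in E$ and a probe $\bp$ of order $\nu$,
\[
\bp^*\bU(g)^*\bv=\sum_{\abs k\le2R}\ \sum_{\abs n\le\nu}e^{\ii k\phi}e^{\ii n\chi}y_{kn}(\theta),
\]
where $y_{kn}$ depends linearly on $\bv$. Require that each $y_{kn}$ vanishes to order $M=30R$ at $\theta=0$ and at $\theta=\pi$, for each $\bp$ in a basis of the span of the probes. These are at most $900K\nu R^2\le900c_2RB$ linear conditions. For small $c_2$ they have a unit solution $\bv\in E$.

For any $\bp$ in the span and fixed $\phi,\chi$, the function $\theta\mapsto\bp^*\bU(g)^*\bv$ has degree at most $B$, is bounded by $\norm\bp$, and vanishes to order $M$ at $0$ and $\pi$. A polar $\theta$ lies within $\pi R/B$ of one of these points. Taylor's formula and Bernstein's inequality give
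\[
\abs{\bp^*\bU(g)^*\bv}\le\frac{(\pi R)^M}{M!}\norm\bp\le(e\pi/30)^M\norm\bp\le e^{-R}\norm\bp.
\]
Again \eqref{eq:pair} follows from \eqref{eq:min}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Since $\kappa<\infty$, the matrix $\bA$ is injective. Hence $m\ge N\ge2B^2$ and $K\ge1$. We also have $\sum_i\norm{\bp_i}^2=\norm\bA_F^2\le N\norm\bA^2$. An orthonormal pair has distance $\sqrt2$, so \eqref{eq:pair} implies $\kappa\ge e^{c_1R}/\sqrt N$.

Take $R=\lceil C(\nu+\log(B\kappa))\rceil$, with $C\ge C_1$ so large that $e^{c_1R}>\kappa\sqrt N$. If $R\le c_1B$, then both alternatives in Proposition \ref{prop:pair} must fail, and the first two bounds follow. If $R>c_1B$, they follow from $m\ge2B^2$ and $K\ge1$.

For the third bound take $R=\lceil C(\nu+\log B)\rceil$, with $C\ge C_1$ so large that $Ne^{-2c_1R}\le1/B$. If $R>c_1B$, the bound follows from $\kappa\ge1$. Otherwise use the pair of Section \ref{app:pair} with any unit vector $\bv\in E_{B-1}$. Let $\bp_i^\circ$ be the block $(1,B-1)$ of $\bp_i$. The sum $\sum_i\norm{\bp_i^\circ}^2$ is the squared Frobenius norm of $2B-1$ columns of $\bA$, so it is at most $2B\norm\bA^2$. By \eqref{eq:cap}, after a common rotation the polar samples contribute at most $8R^2\norm\bA^2/B$ to this sum. Apply \eqref{eq:min} with $\abs{(\bA\bv)_i}\le\norm{\bp_i^\circ}$ to the polar samples, and \eqref{eq:pair} to the others. This gives
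\[
\kappa^{-2}\le8R^2/B+Ne^{-2c_1R}\le9R^2/B,
\]
which is the third bound. \qed

\subsection{Proof of Proposition \ref{prop:lift}}
We expand products of Wigner-D functions in $3j$ symbols, as is done in \cite{bbm20} for coherence estimates. Under conjugation by $\bU(g)$, a block of $\bX$ with degrees $l,l'$ splits into orthogonal components $\bX_L$, one of each degree $\abs{l-l'}\le L\le l+l'$. By Schur orthogonality, the mean over $\SO$ of the squared modulus of the entry $(n,n')$ in this block of $\bU(g)^*\bX\bU(g)$ equals
\begin{equation}\label{eq:schur}
\sum_L\norm{\bX_L}_F^2\tj l{l'}L{n}{-n'}{n'-n}^2.
\end{equation}
We use two closed forms \cite[Chapter 8]{varsh}. If $l+l'+L=2\sigma$ is even, then
\[
\tj l{l'}L000^2=\frac{\beta_{\sigma-l}\,\beta_{\sigma-l'}\,\beta_{\sigma-L}}{(2\sigma+1)\,\beta_\sigma},\qquad\beta_j=4^{-j}\binom{2j}j.
\]
The sequence $\beta_j$ is decreasing and $\beta_j\ge1/(2\sqrt{j+1})$. Since $\sigma\le2B$, this square is at least $cB^{-2}$. If $l+l'+L$ is odd, then $L+1\le l+l'$ and
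\[
\tj l{l'}L1{-1}0^2=\frac{\big((L+1)^2-(l-l')^2\big)\big((l+l'+1)^2-(L+1)^2\big)}{4\,l(l+1)\,l'(l'+1)}\tj l{l'}{L+1}000^2.
\]
The numerator is a positive integer, so this square is at least $cB^{-6}$.

Add \eqref{eq:schur} for $n=n'=0$ and for $n=n'=1$, and sum over the blocks. It follows that the mean of $\norm{\bP_1\bU(g)^*\bX\bU(g)\bP_1}_F^2$ is at least $cB^{-6}\norm\bX_F^2$. \qed

\subsection{Proof of Theorem \ref{thm:grid}}

The following lemma continues the phase along a great circle. Derivative data were used for uniqueness in \cite{jaming}, and logarithmic derivatives for stability in \cite{grohsrathmair}. Here it is essential that the loss is exponential in $R$ only, and not in $B$.

\begin{lemma}\label{lem:cont}
Let $\bu,\tu$ be $\C^d$-valued trigonometric polynomials of degree at most $B$, of norm at most one on the real line. Suppose that on the real line
\[
\norm{\bu\bu^*-\tu\tu^*}\le\delta,\qquad\norm{\dot\bu\bu^*-\dot{\tu}\tu^*}\le B\delta.
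\]
Then for $R\ge1$ and real $s,t$ with $\abs{s-t}\le R/B$,
\[
\norm{\bu(s)\bu(t)^*-\tu(s)\tu(t)^*}\le e^{CR}\delta^{c}.
\]
\end{lemma}

\begin{proof}
Substitute $t+z/B$ for the variable. Then $t=0$ and $\abs s\le R$, both hypotheses hold with right side $\delta$, and $\bu,\tu$ and their derivatives are bounded by $e^{\abs{\operatorname{Im}z}}$. Let $\Delta$ be the norm to be estimated. By symmetry we may assume $\epsilon:=\norm{\bu(0)}\ge\norm{\tu(0)}$. Then $\Delta\le2\epsilon$, so we may also assume $\epsilon>0$.

Put $\ba=\bu(0)/\epsilon$, $f=\ba^*\bu$ and $\tilde f=\ba^*\tu$. For an entire function $F$ write $F^\dagger(z)=F(\bar z)^*$. By Lemma \ref{lem:cartan} there is a circle $\Gamma=\{\abs z=r\}$, with $R\le r\le2R$, on which
\[
\abs f\ge\mu\quad\text{and}\quad\abs{f^\dagger}\ge\mu,\qquad\mu:=(\epsilon e^{-12R})^{C_*}\le1.
\]
The entire functions $\bG_0=\bu\bu^\dagger-\tu\tu^\dagger$ and $\bG_1=\dot\bu\bu^\dagger-\dot{\tu}\tu^\dagger$ have norm at most $e^{4R}\delta$ on $\Gamma$, by Bernstein's inequality. With primes denoting derivatives of scalar functions, we have
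\[
f^\dagger\,(\tilde ff'-\tilde f'f)=\tilde f\,\ba^*\bG_1\ba-\tilde f'\,\ba^*\bG_0\ba.
\]
Hence $\abs{(\tilde f/f)'}\le2e^{6R}\delta\mu^{-3}$ on $\Gamma$. Let $\lambda=\tilde f(r)/f(r)$. Integration along $\Gamma$ gives $\abs{\tilde f/f-\lambda}\le e^{CR}\delta\mu^{-3}$ on $\Gamma$. Since $r$ is real, we also have $\abs{1-\abs\lambda^2}\le\delta\mu^{-2}$.

Next, $\bG_0\ba=\bu f^\dagger-\tu\tilde f^\dagger$, so on $\Gamma$
\[
\bu-\bar\lambda\tu=\frac{\bG_0\ba}{f^\dagger}+\tu\Big(\frac{\tilde f^\dagger}{f^\dagger}-\bar\lambda\Big).
\]
The norm of this vector is at most $\beta:=e^{CR}\delta\mu^{-3}$ on $\Gamma$, and inside $\Gamma$ by the maximum principle. If $\beta\le1$, then $\abs\lambda\le2$ and
\[
\Delta\le\norm{\bu(s)-\bar\lambda\tu(s)}+\abs\lambda\,\norm{\bu(0)-\bar\lambda\tu(0)}+\abs{1-\abs\lambda^2}\le4\beta.
\]
If $\beta>1$, the same bound follows from $\Delta\le2$. Therefore
\[
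\Delta\le\min\big(2\epsilon,\ e^{CR}\delta\epsilon^{-3C_*}\big)\le e^{CR}\delta^{1/(3C_*+1)}.\qedhere
\]
\end{proof}

\emph{Step 1: the probes.} For $\bx\in\C^N$ define $f_{hl}(go)=\be_{hl0}^*\bU(g)^*\bx$. This is a well defined spherical harmonic of degree $l$ on $\mathbb S^2$. For $h\in\{1,2\}$ and each residue $j$ modulo $q$, put
\[
\ba_{hj}=B^{-1/2}\sum_{l\equiv j}\be_{hl0},\qquad u_{hj}=B^{-1/2}\sum_{l\equiv j}f_{hl},\qquad\bu=(u_{hj})_{h,j},
\]
where the sums run over $1\le l\le B$. Let $\bW$ have the $4q$ rows $\ba_{hj}^*$ and $B^{-1}(\bJ\ba_{hj})^*$. By \eqref{eq:J} these rows are orthogonal, have norm at most one, and are supported on $\abs n\le1$. Moreover,
\begin{equation}\label{eq:w}
\bw(g):=\bW\bU(g)^*\bx=\Big(\bu(go),\ B^{-1}\tfrac{d}{dt}\bu(g\rho_y(t)o)\big|_{t=0}\Big).
\end{equation}
Take the vectors $\bb_r$ of Theorem \ref{thm:CL} for $d=4q$, and use the probes $\bW^*\bb_r$. There are at most $Cq$ of them. They have order one and norm at most one, and their signals are $\bb_r^*\bw(g)$.

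Fix a test pair $(\bx,\tx)$, and mark the objects belonging to $\tx$ by a tilde. Let $\bX=\bx\bx^*-\tx\tx^*$, and let $\delta_0$ be the largest difference of the measured intensities. By Lemma \ref{lem:orth} it suffices to prove
\begin{equation}\label{eq:goal}
\delta_0\ge B^{-C}e^{-CR},\qquad R:=\lceil B/q\rceil\le2B/q.
\end{equation}

\emph{Step 2: products at nearby points.} By \eqref{eq:grid} and \eqref{eq:CL},
\[
\norm{\bw(g)\bw(g)^*-\tw(g)\tw(g)^*}\le\delta:=CB^2\delta_0\qquad\text{for all }g\in\SO.
\]
Any two points of $\mathbb S^2$ lie on a unit speed great circle $t\mapsto g\rho_y(t)o$. By \eqref{eq:w}, the restrictions of $\bu$ and $\tu$ to this circle satisfy the hypotheses of Lemma \ref{lem:cont}. For points $\xi,\xi'$ at geodesic distance at most $2R/B$ we conclude that
\begin{equation}\label{eq:near}
\norm{\bu(\xi)\bu(\xi')^*-\tu(\xi)\tu(\xi')^*}\le e^{CR}\delta^c.
\end{equation}

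\emph{Step 3: separating the degrees.} Let $\mathcal M$ be the operator that averages a function over circles of geodesic radius $1/B$. It multiplies spherical harmonics of degree $l$ by $\mu_l=P_l(\cos(1/B))$, where $P_l$ is the Legendre polynomial. Since $\abs{P_j'}\le j(j+1)/2$ on $[-1,1]$, we have $\mu_j\ge1/2$ for $j<B$. The Christoffel--Darboux formula gives
\[
\mu_{l-1}-\mu_l=\frac{1-\cos(1/B)}{l}\sum_{j<l}(2j+1)\mu_j\ge\frac l{6B^2}\qquad(1\le l\le B).
\]
Hence $\abs{\mu_l-\mu_{l'}}\ge(l-l')^2/(12B^2)$ for $l,l'\le B$. Define
\[
\Lambda_l=\prod_{\substack{1\le l'\le B\\ l'\equiv l,\ l'\ne l}}\frac{\mathcal M-\mu_{l'}}{\mu_l-\mu_{l'}},
\qquad\text{so that}\qquad f_{hl}=B^{1/2}\Lambda_lu_{hj}\quad\text{for }l\equiv j.
\]
Suppose that the class of $l$ has $r_1$ smaller and $r_2$ larger members, and put $r=r_1+r_2\le R-1$. Since $q/B\ge1/R$,
\[
\prod_{l'}\frac{\abs{l-l'}}B\ge\frac{r_1!\,r_2!}{R^r}\ge\frac{r!}{(2R)^r}\ge e^{-2R}.
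\]
It follows that $(\Lambda_lF)(\xi)$ is the integral of $F$ against a real measure of total variation at most $(24e^4)^R$, supported within distance $(R-1)/B$ of $\xi$.

Apply $\Lambda_l$ in $\xi$ and $\Lambda_{l'}$ in $\xi'$ to the entries of the matrix in \eqref{eq:near}. For all $h,l,h',l'$ and all $\xi,\xi'$ at distance at most $2/B$, we obtain
\begin{equation}\label{eq:sep}
\abs[\big]{f_{hl}(\xi)\overline{f_{h'l'}(\xi')}-\tilde f_{hl}(\xi)\overline{\tilde f_{h'l'}(\xi')}}\le\epsilon:=Be^{CR}\delta^c.
\end{equation}

\emph{Step 4: linear inversion.} Fix $g$, let $\tau,\tau'\in\{\mathrm{id},\rho_z(\pi/2)\}$, and consider
\[
F(s,t)=\big(\bU(g\tau\rho_y(s))\be_{hl0}\big)^*\,\bX\,\big(\bU(g\tau'\rho_y(t))\be_{h'l'0}\big).
\]
This function has degree at most $B$ in each variable and is bounded by one. By \eqref{eq:sep}, it is bounded by $\epsilon$ on $[0,1/B]^2$. For $0<a\le1$, difference quotients with step $a/B$ and Bernstein's inequality show that $F$, $\partial_sF$, $\partial_tF$ and $\partial_s\partial_tF$ have modulus at most $CB^2(\epsilon/a^2+a)$ at the origin. They are also bounded by $B^2$. Optimizing in $a$ gives the bound $CB^2\epsilon^{1/3}$.

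These derivatives are the matrix elements of $\bU(g)^*\bX\bU(g)$ between the vectors
\[
\be_{hl0},\qquad\bJ\be_{hl0},\qquad\bU(\rho_z(\pi/2))\bJ\be_{hl0}.
\]
By \eqref{eq:J}, these $6B$ vectors are orthogonal, have length at least one, and span the range of $\bP_1$. Therefore
\[
\norm{\bP_1\bU(g)^*\bX\bU(g)\bP_1}_F\le CB^3\epsilon^{1/3}\qquad\text{for all }g.
\]
Since $\norm\bX_F\ge1$, Proposition \ref{prop:lift} gives $\epsilon\ge B^{-C}$. By the definitions of $\epsilon$ and $\delta$, this is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:convex}}
We first find a set $\mathcal G$ of at most $C(B/\nu)^2$ orientations such that, for every matrix $\bX$,
\begin{equation}\label{eq:disc}
\max_{g\in\mathcal G}\norm{\mathcal L_g\bX}_F\ge cB^{-4}\norm\bX_F,\qquad\mathcal L_g\bX:=\bP_\nu\bU(g)^*\bX\bU(g)\bP_\nu.
\end{equation}
For $\nu=1$, take $\mathcal G=\mathcal G_B$ and combine Proposition \ref{prop:lift} with \eqref{eq:grid}.

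For $\nu\ge C_3\log B$, choose $\mathcal G$ so that the points $go$, $g\in\mathcal G$, form a $\nu/(8B)$-net of $\mathbb S^2$. Let $g_*$ attain the maximum in Proposition \ref{prop:lift}. Choose $g\in\mathcal G$ such that $g^{-1}g_*$ has polar angle $\theta\le\nu/(8B)$. Rotations about the $z$-axis commute with the projections, and $(\mathbf I-\bP_\nu)\bJ^s\bP_1=0$ for $s<\nu$. Hence
\[
\norm{(\mathbf I-\bP_\nu)\bU(g^{-1}g_*)\bP_1}\le\sum_{s\ge\nu}\frac{(\nu/8)^s}{s!}\le\sum_{s\ge\nu}(e/8)^s\le2e^{-\nu}.
\]
It follows that $cB^{-3}\norm\bX_F\le\norm{\mathcal L_g\bX}_F+4e^{-\nu}\norm\bX_F$. For large $C_3$ this proves \eqref{eq:disc}.

The range of $\bP_\nu$ has dimension $d\le6B\nu$. At each $g\in\mathcal G$, use as probes the vectors of Theorem \ref{thm:CL} in this space. Then $m\le Cd\abs{\mathcal G}\le CB^3/\nu$. For a test pair, \eqref{eq:disc} and \eqref{eq:CL} give an intensity difference of at least $cB^{-6}$. Lemma \ref{lem:orth} now yields $\kappa(\bA)\le B^C$.

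For the recovery, solve the program of Theorem \ref{thm:CL} at each $g\in\mathcal G$. It returns $\mathbf M_g$ with $\norm{\mathbf M_g-\mathcal L_g(\bx\bx^*)}_F\le Cd\epsilon$. Let $\bX^\#$ minimize $\sum_g\norm{\mathcal L_g\bX-\mathbf M_g}_F^2$. Comparison with $\bX=\bx\bx^*$ gives
\[
\max_{g\in\mathcal G}\norm{\mathcal L_g(\bX^\#-\bx\bx^*)}_F\le Cd\abs{\mathcal G}^{1/2}\epsilon,
\]
and \eqref{eq:disc} gives the error bound. The exponents obtained here do not depend on $C_3$, so $C_3$ can be taken larger than all of them. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:one}}
Take $C_0=\max(1,3C_2,C_3)$. Since $\kappa\ge B$, the lower bound on $m^*$ follows from Theorem \ref{thm:lower}.

If $\nu\ge\log\kappa$, then $\nu\ge C_3\log B$, and Theorem \ref{thm:convex} gives $m^*\le CB^3/\nu$. If $\nu<\log\kappa$, apply Theorem \ref{thm:grid} with $q=\lceil2C_2B/\log\kappa\rceil$. We have $q\le B$ because $\log\kappa\ge C_0\log2\ge2C_2$. The condition number is at most $B^{C_2}\sqrt\kappa\le\kappa$, and $m\le C(B^2+B^3/\log\kappa)$. This proves the theorem.

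For the corollary let $\nu=1$ and let $B$ be large. The third bound of Theorem \ref{thm:lower} gives $\kappa(\bA)\ge B^{1/3}$ for every scheme, so $1+\log(B\kappa(\bA))\le C\log\kappa(\bA)$. The first two bounds then give $\log\kappa_{\rm s}(m)\ge cB^3/m$ and $\log\kappa_{\rm p}(K)\ge cB/K$. The upper bounds follow from Theorem \ref{thm:grid} with $q=\min(B,\lfloor cm/B^2\rfloor)$ and $q=\min(B,\lfloor cK\rfloor)$, respectively. \qed

\end{document}
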